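# Learning Optimal Transport Maps at Every Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport maps are used to align datasets, to define multivariate ranks, and to send data to a Gaussian reference. The known minimax rates for estimating a smooth map treat its condition number $\kappa$ as a constant, so they say little when the data vary on very different scales. We study two unknown distributions on $\mathbb R^d$, $d\ge2$, that are arbitrary invertible linear images of $s$-smooth, strongly log-concave densities. We determine the minimax error, up to logarithmic factors, for every profile of scales. One estimator attains it for all profiles.

With $n$ samples, the worst-case squared error at condition number $\kappa$ is $\min\{\kappa^{\frac{s+d-1}{2s+d}}n^{-\frac{2s+2}{2s+d}},\,n^{-\frac{2s}{2s+d-1}}\}$. Poor conditioning thus changes the exponent, but a polynomial rate holds uniformly in $\kappa$. The analysis rests on a stability inequality in Hellinger distance that requires only a log-concave target. This inequality also gives the minimax rate $n^{-2/(d+1)}$, up to logarithms, for arbitrary log-concave pairs.

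## 1 Introduction

Many learning tasks call for a canonical way of moving one distribution onto another. Examples include domain adaptation, the tracking of cell populations, and the construction of multivariate ranks [1]. For distributions $P$ and $Q$ with densities on $\mathbb R^d$, the standard choice is the optimal transport map, or Brenier map, $T_{P,Q}$. It is the unique gradient $\nabla\varphi$ of a convex function that pushes $P$ forward to $Q$ [2].

Hütter and Rigollet [3] found the minimax rate for estimating a smooth map from $n$ samples. For densities of smoothness $s$, and maps of smoothness $s+1$, it is $n^{-(2s+2)/(2s+d)}$ in squared $L^2(P)$ error. This result and its extensions [4, 5, 6] assume $aI\preceq\nabla^2\varphi\preceq\kappa aI$ and absorb $\kappa$ into the constants.

This is restrictive. Already for the map from $N(0,\Sigma)$ to $N(0,I)$, the number $\kappa$ is the ratio of the largest to the smallest principal standard deviation. Whitening the data does not help, because it changes which map is optimal. To our knowledge, it has been open how the optimal error depends on $\kappa$, and whether any rate holds uniformly in $\kappa$.

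**Map learning problem:** *Given $n$ independent samples from each of $P$ and $Q$, whose covariances are unknown and unrestricted, estimate $T_{P,Q}$ with the smallest error that these covariances allow.*

There are three obstacles:

i) the existing stability bounds for transport maps deteriorate as $\kappa$ grows;

ii) the map changes character, and approaches a triangular map as the scales separate [7];

iii) the estimator is told neither the scales nor their directions.

### 1.1 Main contributions

*1) Stability without conditioning.* If the target is log-concave, the Brenier map is Lipschitz in both marginals for the Hellinger distance, up to truncation and a logarithm. The source density is arbitrary (Lemma 1).

*2) The minimax error for every profile of scales.* We give upper and lower bounds that match up to logarithms, with constants independent of the scales (Theorem 1). They yield the sharp power of $\kappa$ and the sharp rate with no bound on $\kappa$ (Corollary 1).

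*3) Arbitrary log-concave pairs.* Without smoothness or strong log-concavity, the minimax rate is $n^{-2/(d+1)}$ up to logarithms (Theorem 2).

### 1.2 Related work

#### 1.2.1 Estimation of transport maps

The closest result is the stability bound of Balakrishnan and Manole [6], which they apply to strongly log-concave, log-smooth pairs. For a Gaussian target, applying it directly gives $\kappa^2$ times the squared Wasserstein error of the whitened source. We use their bound as one step of our proof.

The works [5, 8] weaken strong convexity, but their constants still depend on bounds for the potential or its conjugate. Balakrishnan [9] gives examples in which an unstable map is much harder to estimate than its marginals. Theorem 1 quantifies such a gap within the smooth log-concave class.

#### 1.2.2 Stability without regularity

Another line of work proves Hölder stability under Wasserstein perturbations of the target, for a fixed regular source [10]. The sharp exponent $1/3$ was found recently [11, 12]. In our problem the source is also unknown, and the constants must not depend on it.

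#### 1.2.3 Convexity of the likelihood in the map

Lemma 1 uses the concavity of $\log q(\nabla\varphi)+\log\det\nabla^2\varphi$ in $\varphi$, which goes back to McCann [13]. Its linear Gaussian case is the convexity in a positive definite factor that Rayas et al. [14] use for network estimation.

For Gaussian targets, Kolesnikov [15] bounded the distance between two Brenier maps by the relative entropy of their sources. Eldan and Klartag [16] used second moments of the midpoint map to study the Brunn–Minkowski inequality. Lemma 1 combines these ideas.

We also borrow multiscale Wasserstein bounds from [17], the combination of reweighting and transport from [18], and lower bounds by perturbed potentials from [3].

*Notation:* The standard Gaussian law and its density are written $\gamma$. The mean and covariance of $Q$ are $m_Q$ and $\Sigma_Q$, and $|y|_Q=|\Sigma_Q^{-1/2}y|$. The Hellinger distance is $H(P,Q)=\|\sqrt p-\sqrt q\|_{L^2}$.

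For $r>0$ and $k=\lceil r\rceil-1$, the norm $\|f\|_{C^r}$ is the maximum of the sup norms of $f,\dots,D^kf$ and the $(r-k)$-Hölder constant of $D^kf$. The $C^0$ norm is the sup norm. Tensors carry the operator norm, so these norms are invariant under rotations. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d$ and on the class parameters $s,M$ below.

**Organization of the paper:** Section 2 defines the loss and the estimator. Section 3 states the results and the supporting lemmata. Section 4 relates them to other problems, and Section 5 concludes. Appendix A contains the proofs, and Appendix B states the known results (B1)–(B7) that they use.

## 2 Preliminaries and Problem Setup

### 2.1 Map learning problem

Throughout, $d\ge2$. We measure the error of an estimate $\widehat T$ by
$$\mathcal L(\widehat T)=\int|\widehat T-T_{P,Q}|_Q^2\,dP .$$
We write $\mathcal L_1(\widehat T)$ for the same integral with the integrand truncated at $1$.

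For a class $\mathcal C$ of pairs $(P,Q)$, the minimax error $\mathcal M_n(\mathcal C)$ is the infimum of all $\varepsilon$ for which some estimator has $\mathcal L\le\varepsilon$ with probability at least $2/3$ under every pair in $\mathcal C$.

**Remark 1** (Choice of loss). If $\Sigma_Q\preceq I$, then $\mathcal L$ dominates the usual squared Euclidean loss. All our lower bounds use $Q=\gamma$, where the two losses agree. Our rates therefore also hold for the Euclidean loss under the normalization $\Sigma_Q\preceq I$.

Fix $s\ge2$ and $M\ge2$. Let $\mathcal F(s,M)$ be the set of densities $e^{-V}$ on $\mathbb R^d$ that satisfy two assumptions.

**[A1] Curvature:** $M^{-1}I\preceq\nabla^2V\preceq MI$.

**[A2] Smoothness:** $\|\nabla^2V\|_{C^{s-2}}\le M$.

These assumptions will constrain only the shape of a distribution. Let $\mathcal G$ be the set of all invertible linear images of members of $\mathcal F(s,M)$.

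A *profile* is a matrix $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $1=\lambda_1\le\dots\le\lambda_d$. Its condition number is $\lambda_d$. The class $\mathcal C(\Lambda)$ consists of the pairs
$$P=(A_1)_\#\mu,\qquad Q=(A_2)_\#\nu,\qquad \mu,\nu\in\mathcal F(s,M),$$
for which $A_1,A_2$ are invertible and the singular values of $A_2^\top A_1$ are proportional to $\lambda_1,\dots,\lambda_d$. Every pair in $\mathcal G\times\mathcal G$ belongs to some $\mathcal C(\Lambda)$. The basic example is $P=N(0,\Lambda^2)$ and $Q=\gamma$.

### 2.2 The estimator

Let $\mathcal A$ be the family of intersections of at most $2d$ half-spaces, and let $\eta=C_d\sqrt{\log n/n}$ be as in (B6). Fix a countable, Hellinger-dense subset of $\mathcal G$. With $P_n$ the empirical law, let $\widehat P$ be the first member of this subset such that
$$\Big|\sqrt{\widehat P(B)}-\sqrt{P_n(B)}\Big|\le2\eta\qquad\text{for all }B\in\mathcal A. \tag{1}$$
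If there is none, set $\widehat P=\gamma$. Define $\widehat Q$ in the same way. The estimator is the clipped plug-in map
$$\widehat T(x)=\begin{cases}T_{\widehat P,\widehat Q}(x)&\text{if this is defined and }|T_{\widehat P,\widehat Q}(x)-m_{\widehat Q}|_{\widehat Q}\le\log^2n,\\ m_{\widehat Q}&\text{otherwise.}\end{cases} \tag{2}$$
It uses $s$ and $M$, but no information about the profile.

## 3 Stability and Statistical Guarantees

The following inequality is the reason that a uniform rate exists. Both of its sides are unchanged by the linear changes of coordinates that preserve optimality.

**Lemma 1.** *Let $P,P',Q'$ be any distributions with densities, and let $Q$ have a log-concave density. If $H(P,P')+H(Q,Q')\le\delta\le1$, then*
$$\int\min\{1,\,|T_{P',Q'}-T_{P,Q}|_Q^2\}\,dP\le C_0\,d\,\delta^2\log^2(e/\delta),$$
*where $C_0$ is an absolute constant.*

### 3.1 Statement of main results

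#### 3.1.1 Map learning for smooth pairs

For real $N\ge1$, define
$$r_N(\Lambda)=\sup\Big\{t^2h^{2s}:\ 0<h\le t\le1,\quad Nh^{2s}\prod_{i=1}^d\max\big(h,\,t/\sqrt{\lambda_i}\big)\le1\Big\}. \tag{3}$$
A density fluctuation of height $h^s$ on a box with sides $\max(h,t/\sqrt{\lambda_i})$ can move the map by $th^s$. The constraint says that $N$ samples cannot reliably detect this fluctuation.

**Theorem 1.** *There are constants $c,C,n_0$, depending only on $(d,s,M)$, such that the following hold for all $n\ge n_0$ and every profile $\Lambda$.*

*(a) For every pair in $\mathcal C(\Lambda)$, with probability at least $1-2/n$, the estimator (1)–(2) satisfies*
$$\mathcal L(\widehat T)\le C\,r_n(\Lambda)\log^{2d+9}n .$$

*(b) $\mathcal M_n(\mathcal C(\Lambda))\ge c\,r_n(\Lambda)$, even if $Q=\gamma$ is known.*

**Corollary 1.** *Up to powers of $\log n$, the following hold.*

*(a) Over all profiles with $\lambda_d\le\kappa$, the minimax error is*
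$$\min\Big\{\kappa^{\frac{s+d-1}{2s+d}}\,n^{-\frac{2s+2}{2s+d}},\ \ n^{-\frac{2s}{2s+d-1}}\Big\}.$$

*(b) Over $\mathcal G\times\mathcal G$, the minimax error is $n^{-2s/(2s+d-1)}$.*

*(c) Let $k=\lceil(2s+d)/(s+1)\rceil$. If $\lambda_k$ is bounded, the minimax error is $n^{-(2s+2)/(2s+d)}$, however large $\lambda_{k+1},\dots,\lambda_d$ are.*

The power of $\kappa$ in (a) is less than one, and the error stops growing at $\kappa=n^{2/(2s+d-1)}$. Part (c) shows that the condition number alone does not describe the difficulty. One thin direction produces the worst case. In contrast, for $s=2$ and $d=8$, four arbitrarily long directions leave the classical rate intact.

#### 3.1.2 Map learning for arbitrary log-concave pairs

**Theorem 2.** *Let $\mathcal C_{\rm lc}$ be the class of all pairs of log-concave densities on $\mathbb R^d$. For $n\ge n_0(d)$,*
$$c\,n^{-\frac2{d+1}}\log^{-8}n\ \le\ \mathcal M_n(\mathcal C_{\rm lc})\ \le\ C\,n^{-\frac2{d+1}}\log^{C}n .$$
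*The upper bound is attained by (2) with the log-concave maximum likelihood estimators. The lower bound holds for $Q=\gamma$ and sources whose covariances have bounded condition number.*

### 3.2 Outline of the analysis

We pass from the true marginals to the estimated ones in two steps. The first step reweights mass, and Lemma 1 bounds its effect at no cost in $\Lambda$. The second step moves mass. After standardization, a displacement along coordinate $i$ costs $\sqrt{\lambda_i}$ times its length.

We therefore reweight between boxes with sides about $1/\sqrt{\lambda_i}$ and use transport for the finer scales. Summing over these scales produces (3).

### 3.3 Supporting lemmata

Let $W_\Lambda$ be the quadratic Wasserstein distance for the norm $|\Lambda^{1/2}z|$, defined for measures of equal mass. For densities $\mu,\nu$, put $S_{\mu,\nu}(z)=T_{\Lambda_\#\mu,\,\nu}(\Lambda z)$. Whenever $A_2^\top A_1$ is a positive multiple of $\Lambda$,
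$$T_{(A_1)_\#\mu,\,(A_2)_\#\nu}(A_1z)=A_2\,S_{\mu,\nu}(z). \tag{4}$$
Indeed, suppose $T_{\Lambda_\#\mu,\nu}=\nabla\varphi$ and $A_2^\top A_1=b\Lambda$. Then the convex function $b\,\varphi(A_2^\top x/b)$ has the required gradient.

**Lemma 2** (Moving mass). *Let $\hat\mu,\hat\nu$ satisfy [A1] with constant $M'$, and let $\mu',\nu'$ be densities with finite second moments. Then*
$$\|S_{\mu',\nu'}-S_{\hat\mu,\hat\nu}\|_{L^2(\mu')}\le M'\big(W_\Lambda(\mu',\hat\mu)+W_\Lambda(\nu',\hat\nu)\big).$$

**Lemma 3** (Local decomposition). *Let $f_0,f_1:[0,1]^d\to[1/K,K]$ have $C^s$ norms at most $K$, and let $N\ge1$. Suppose that $|\int_B(f_0-f_1)|\le K\sqrt{|B|/N}$ for every axis-parallel box $B\subseteq[0,1]^d$. Then there is $f'>0$ with $\int f'=\int f_1$ and*
$$H^2(f_0,f')+W_\Lambda^2(f',f_1)\le C(d,s,K)\,r_N(\Lambda)\log^2(2N).$$

**Lemma 4** (Global decomposition). *Let $\mu,\hat\mu\in\mathcal F(s,M')$ have means of norm at most $M'$. Suppose that $|\sqrt{\mu(B)}-\sqrt{\hat\mu(B)}|\le3\eta$ for every axis-parallel box $B$. Then there is a positive probability density $\mu'$ with*
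$$H^2(\mu,\mu')+W_\Lambda^2(\mu',\hat\mu)\le C(d,s,M')\,r_n(\Lambda)\log^{2d+3}n .$$

**Lemma 5** (Moments and clipping). *Let $Q,\widehat Q$ be log-concave, and suppose that they differ by at most $1/8$ on every half-space.*

*(a) We have $\Sigma_Q/64\preceq\Sigma_{\widehat Q}\preceq64\Sigma_Q$ and $|m_{\widehat Q}-m_Q|_Q\le18$.*

*(b) For any densities $P,\widehat P$ and $n\ge n_0(d)$, the map (2) satisfies $\mathcal L(\widehat T)\lesssim\big(\mathcal L_1(T_{\widehat P,\widehat Q})+1/n\big)\log^4n$.*

## 4 Parallels with Other Estimation Problems

*1) Conditional distribution functions.* The exponent $2s/(2s+d-1)$ is that of regression on $d-1$ covariates. This agrees with the triangular limit of [7], in which the thin coordinate is transformed by its conditional distribution function given the others. Corollary 1(b) shows that no profile is harder than this limit, up to logarithms.

*2) Multivariate ranks.* The map $T_{P,\gamma}$ is the rank map of $P$ with Gaussian reference [1]. On the line, a distribution function can be learned uniformly over all laws. For $d\ge2$, the rank map cannot be learned uniformly in $L^2(P)$ (Remark 2). Some assumption on the shape of $P$ is therefore necessary.

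*3) Empirical matching.* Take $P=N(0,\Lambda^2)$, $Q=\gamma$, and $\lambda_2=\dots=\lambda_d\to\infty$ with $n$ fixed. Almost surely, the optimal matching of the two samples eventually ignores the first coordinate. Its mean squared error in that coordinate tends to $2$. Thus the empirical matching has no guarantee that is uniform in $\kappa$, even for Gaussians.

## 5 Conclusion and Future Work

We determined, up to logarithms, how the error of transport map estimation depends on the scales of two smooth, strongly log-concave distributions. We also found the rate for arbitrary log-concave pairs.

Three questions remain. Our estimator for Theorem 1 is information-theoretic, and we do not claim that it can be computed efficiently. We have not optimized the logarithmic factors or the dependence on $d$. Finally, we do not know whether Lemma 1 extends to smooth targets that are not log-concave.

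## Appendix A: Proofs of All Technical Results

### A.1 Stability

**Proof of Lemma 1.** Apply $x\mapsto\Sigma_Q^{1/2}x$ to both sources and $y\mapsto\Sigma_Q^{-1/2}(y-m_Q)$ to both targets. This preserves optimality, as in (4), and it preserves Hellinger distances. We may therefore assume that $Q$ has mean zero and identity covariance.

Write $T=\nabla\varphi=T_{P,Q}$, $T'=\nabla\varphi'=T_{P',Q'}$ and $\bar T=(T+T')/2$. Define
$$a=\sqrt p,\qquad b=\sqrt{p'\cdot(q/q')\circ T'},$$
with $b=0$ where $p'=0$. The map $T'$ pushes $b^2dx$ to the restriction of $Q$ to $\{q'>0\}$. Changing variables gives
$$\|\sqrt{p'}-b\|_2\le H(Q,Q'),\qquad 1-\int b^2=Q(q'=0)\le\delta^2 .$$
Consequently,
$$\int(a-b)^2\le\delta^2,\qquad\int ab\ge1-\delta^2. \tag{5}$$

By (B1), almost everywhere on $E=\{ab>0\}$ we have $a^2=q(T)\det\nabla^2\varphi$ and $b^2=q(T')\det\nabla^2\varphi'$. Both $q$ and the determinant are log-concave. Hence
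$$ab\le q(\bar T)\det\nabla^2\tfrac{\varphi+\varphi'}2\quad\text{a.e. on }E.$$
The area inequality in (B1) now gives
$$\bar T_\#(ab\,dx)\le Q. \tag{6}$$

On $E$, put $w=(a-b)^2\min(a,b)/\max(a,b)$. Then $w\le ab$ and $\int_Ew\le\delta^2$. Considering the cases $a\le b$ and $a>b$ separately gives
$$\begin{aligned}(|T|^2+|T'|^2)ab-|T|^2a^2-|T'|^2b^2&=(b-a)\big(|T|^2a-|T'|^2b\big)\\&\le|a-b|\min(a,b)\,\big||T|^2-|T'|^2\big|\\&\le2\sqrt{ab\,w}\,|\bar T|\,|T-T'|\\&\le\tfrac14|T-T'|^2ab+4|\bar T|^2w .\end{aligned}$$
Substitute $|T|^2+|T'|^2=2|\bar T|^2+\frac12|T-T'|^2$ to obtain
$$\tfrac14|T-T'|^2ab\le|T|^2a^2+|T'|^2b^2-2|\bar T|^2ab+4|\bar T|^2w. \tag{7}$$

Let $\Theta=5d\delta^2\log^2(e/\delta^2)$. The first two terms on the right of (7) each integrate to at most $d$. By (5) and (6), the measures $Q-\bar T_\#(ab\,dx)$ and $\bar T_\#(w\,dx)$ lie between $0$ and $Q$ and have mass at most $\delta^2$. By (B5), each has second moment at most $\Theta$. Integrating (7) over $E$ gives
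$$\tfrac14\int_E|T-T'|^2ab\le2d-2(d-\Theta)+4\Theta=6\Theta .$$
Where $b\ge a/2$ we have $p\le2ab$, and elsewhere $p\le4(a-b)^2$. The truncated loss is therefore at most $48\Theta+4\delta^2$. ∎

**Proof of Lemma 2.** Push all four measures forward by $\Lambda^{1/2}$. The negative log-densities of the images of $\hat\mu$ and $\hat\nu$ have Hessians between $\Lambda^{-1}/M'$ and $M'\Lambda^{-1}$. By (B2), the Brenier map between these images and its inverse are both $M'$-Lipschitz.

Apply (B3), together with (4) for $A_1=A_2=\Lambda^{1/2}$. This gives the stated bound for $\|\Lambda^{1/2}(S_{\mu',\nu'}-S_{\hat\mu,\hat\nu})\|_{L^2(\mu')}$. The claim follows because $\Lambda\succeq I$. ∎

### A.2 Decomposition of the density error

We first record that
$$N\mapsto Nr_N(\Lambda)\text{ is nondecreasing},\qquad r_N(\Lambda)\ge1/N. \tag{8}$$
Indeed, if $(t,h)$ is feasible in (3) for $N$, and $N'\ge N$, then $(t,(N/N')^{1/(2s)}h)$ is feasible for $N'$. The second claim follows from $r_1(\Lambda)=1$.

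**Proof of Lemma 3.** Constants here may depend on $K$. Write $g=f_0-f_1$, $r=r_N(\Lambda)$ and $t_j=2^{-j}$ for $j\ge0$. Let $h_j\in(0,1]$ be the solution of
$$Nh_j^{2s}\prod_i\max(h_j,t_j/\sqrt{\lambda_i})=1 .$$
Then $h_j\le h_*:=N^{-1/(2s+d)}$. If $t_j\ge h_*$, the pair $(t_j,h_j)$ is feasible in (3), so $t_jh_j^s\le\sqrt r$. The pair $(h_*,h_*)$ is also feasible, so $t_jh_j^s\le(t_j/h_*)\sqrt r$ for the remaining $j$. Therefore
$$\sum_{j\ge0}t_jh_j^s\lesssim\sqrt r\,\log(2N). \tag{9}$$
Let $\Pi_j$ denote averaging over the cells of the grid with sides $t_j/\lceil\sqrt{\lambda_i}\rceil$. These grids are nested.

*Step 1: $\|\Pi_jg\|_\infty\lesssim h_j^s$.* Fix a cell $\prod_iI_i$ of level $j$. Put $h=h_j$ and $\mathcal I=\{i:|I_i|<h\}$. Let $G(z_{\mathcal I})$ be the average of $g$ over $\prod_{i\notin\mathcal I}I_i$. Enclose $\prod_{i\in\mathcal I}I_i$ in a cube $D\subseteq[0,1]^{\mathcal I}$ of side $h$.

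Set $v=\prod_i\max(h,|I_i|)$, so that $Nv\ge2^{-d}h^{-2s}$. For every box $B\subseteq D$, the hypothesis gives
$$h^{-|\mathcal I|}\Big|\int_BG\Big|=\frac1v\Big|\int_{B\times\prod_{i\notin\mathcal I}I_i}g\Big|\le\frac K{\sqrt{Nv}}\lesssim h^s. \tag{10}$$
If $\mathcal I$ is empty, this is the claim.

Otherwise, $\|G\|_{C^s}\le2K$, so on $D$ the function $G$ is within $O(h^s)$ of a Taylor polynomial $\pi$ of degree less than $s$. Thus $h^{-|\mathcal I|}|\int_B\pi|\lesssim h^s$ as well. On polynomials of bounded degree on the unit cube, $\sup_B|\int_B\pi|$ is a norm, so it is equivalent to the sup norm. Rescaling gives $|\pi|\lesssim h^s$ on $D$. Hence $|G|\lesssim h^s$ on $D$, which proves the step.

*Step 2: Reweighting.* Set $f'=f_0\,\Pi_0f_1/\Pi_0f_0$. Then $\Pi_0f'=\Pi_0f_1$. Step 1 gives $|f'-f_0|\lesssim h_0^s\le\sqrt r$, and therefore $H^2(f_0,f')\lesssim r$.

*Step 3: Transport.* For $u\in C^1$, put $\|u\|_*^2=\int_{[0,1]^d}\sum_i\lambda_i^{-1}(\partial_iu)^2$. The Poincaré inequality on boxes gives $\|u-\Pi_ju\|_2\le t_j\|u\|_*$. In particular, $\|\Pi_ju-\Pi_{j-1}u\|_2\le2t_j\|u\|_*$.

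Since $\Pi_0(f'-f_1)=0$, Steps 1 and 2 yield
$$\begin{aligned}\int u\,(f'-f_1)&=\int(u-\Pi_0u)(f'-f_0)+\sum_{j\ge1}\int(\Pi_ju-\Pi_{j-1}u)\,\Pi_jg\\&\lesssim\|u\|_*\sum_{j\ge0}t_jh_j^s .\end{aligned}$$
Combining this with (9), (B4) and $f_1\ge1/K$ gives $W_\Lambda(f',f_1)\lesssim\sqrt r\log(2N)$. ∎

**Proof of Lemma 4.** Constants here may depend on $M'$. By (B5), there is an integer $\ell\asymp\log n$ such that each law gives mass at most $1/n$ to the complement of $[-\ell,\ell]^d$. Split this cube into $(2\ell^2)^d$ cubes of side $1/\ell$.

If $Z$ has density $e^{-V}$, then $\mathbb E\nabla V(Z)=0$. Thus $|\nabla V(z)|\le M'\,\mathbb E|z-Z|\lesssim\ell$ on $[-\ell,\ell]^d$, for both laws. When a small cube is rescaled to $[0,1]^d$, both log-densities therefore have bounded $C^s$ norm, up to an additive constant.

Call a small cube $D$ *heavy* if $a:=\mu(D)\ge36\eta^2$. In that case $a/4\le\hat\mu(D)\le9a/4$. Rescale $D$ to the unit cube and divide both restricted measures by $a$. The resulting densities $f_0,f_1$ are bounded above and below and have bounded $C^s$ norms.

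Multiplying the hypothesis by $\sqrt{\mu(\cdot)}+\sqrt{\hat\mu(\cdot)}$ shows that
$$\Big|\int_B(f_0-f_1)\Big|\lesssim\eta\sqrt{|B|/a}$$
for all boxes $B\subseteq[0,1]^d$. So Lemma 3 applies with $N=a/\eta^2\in[1,n]$.

Define $\mu'$ on $D$ by multiplying $f'$ by $a$ and scaling back, which only shrinks transport distances. By (8), the contribution of $D$ to $H^2+W_\Lambda^2$ is at most a constant times
$$a\,r_N\log^2n=\eta^2Nr_N\log^2n\le\eta^2n\,r_n\log^2n\lesssim r_n\log^3n .$$

Outside the heavy cubes, set $\mu'=\hat\mu$. This region needs no transport. Its contribution to $H^2$ is at most its mass under $\mu+\hat\mu$, which is $O(\ell^{2d}\eta^2)$. Summing over the cubes and using $r_n\ge1/n$ finishes the proof. ∎

### A.3 Upper bounds

**Proof of Lemma 5.** (a) Project both laws onto a line. Let the means be $m,\hat m$ and the standard deviations $\sigma,\hat\sigma$. By Chebyshev's inequality, the interval $m\pm2\sigma$ has mass at least $3/4$ under the first law. It therefore has mass at least $1/2$ under the second.

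The second density is at most $1/\hat\sigma$ by (B5), so $\hat\sigma\le8\sigma$. The reverse bound follows by symmetry. The interval must also meet $\hat m\pm2\hat\sigma$, so $|m-\hat m|\le18\sigma$. These bounds hold in every direction, which proves (a).

(b) Write $T=T_{P,Q}$ and $\varepsilon=\mathcal L_1(T_{\widehat P,\widehat Q})+1/n$. Let $G$ be the set on which
$$|T_{\widehat P,\widehat Q}-T|_Q\le1\quad\text{and}\quad|T-m_Q|_Q\le\sqrt d\log(en).$$
Then $P(G^c)\le\varepsilon$ by (B5). For large $n$, part (a) shows that no clipping occurs on $G$, so $G$ contributes at most $\varepsilon$ to the loss.

Everywhere, $|\widehat T-m_Q|_Q\le18+8\log^2n$. Also, (B5) gives $\int_{G^c}|T-m_Q|_Q^2\,dP\lesssim\varepsilon\log^2n$. Hence $G^c$ contributes $O(\varepsilon\log^4n)$. ∎

**Proof of Theorem 1(a).** By (B6), with probability at least $1-2/n$ both empirical laws are within $\eta$ of the truth, in the sense of (1). We work on this event.

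For any two laws, $|\sqrt{P(B)}-\sqrt{P'(B)}|\le H(P,P')$. Hence the dense subset contains laws that satisfy (1). The selected $\widehat P,\widehat Q$ are within $3\eta$ of $P,Q$ in the same sense. For large $n$, they differ from $P,Q$ by at most $1/8$ on half-spaces.

The class $\mathcal F(s,M)$ is invariant under orthogonal maps and translations. Using a singular value decomposition, we may assume that $A_2^\top A_1$ is a positive multiple of $\Lambda$. After translating each true law together with its estimate, we may assume that $\mu$ and $\nu$ are centered. Put $\hat\mu=(A_1^{-1})_\#\widehat P$ and $\hat\nu=(A_2^{-1})_\#\widehat Q$.

By construction, $\hat\mu$ is the image of a member of $\mathcal F(s,M)$ under some matrix $R$. Lemma 5(a) and the covariance bounds in (B5) show that $\|R\|$ and $\|R^{-1}\|$ are bounded. Thus $\hat\mu\in\mathcal F(s,M')$ and $|m_{\hat\mu}|\le M'$ for some $M'=M'(d,s,M)\ge M$. The same holds for $\hat\nu$.

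Linear images of boxes belong to $\mathcal A$, so Lemma 4 applies to both marginals. It gives $\mu',\nu'$ with
$$H(\mu,\mu')+H(\nu,\nu')+W_\Lambda(\mu',\hat\mu)+W_\Lambda(\nu',\hat\nu)\le\delta,\qquad\delta^2=C\,r_n\log^{2d+3}n .$$
Apply Lemma 1 to the pairs $(\Lambda_\#\mu,\nu)$ and $(\Lambda_\#\mu',\nu')$. Since $\Sigma_\nu\asymp I$ and $\delta^2\ge1/n$,
$$\int\min\{1,|S_{\mu',\nu'}-S_{\mu,\nu}|^2\}\,d\mu\lesssim\delta^2\log^2n .$$
This bound is trivial if $\delta>1$.

Next, the densities satisfy $\mu\le2\mu'+2(\sqrt\mu-\sqrt{\mu'})^2$ pointwise. Lemma 2 therefore gives
$$\int\min\{1,|S_{\mu',\nu'}-S_{\hat\mu,\hat\nu}|^2\}\,d\mu\lesssim\delta^2 .$$
By the triangle inequality and (4), $\mathcal L_1(T_{\widehat P,\widehat Q})\lesssim\delta^2\log^2n$. Lemma 5(b) completes the proof. ∎

**Proof of the upper bound in Theorem 2.** By (B7) and Markov's inequality, with probability at least $2/3$ the maximum likelihood estimators satisfy
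$$H^2(P,\widehat P)+H^2(Q,\widehat Q)\lesssim n^{-2/(d+1)}\log^Cn .$$
For large $n$, this also makes $Q$ and $\widehat Q$ differ by at most $1/8$ on every set. Apply Lemma 1 and then Lemma 5(b). ∎

### A.4 Lower bounds

Both lower bounds use the following form of Assouad's argument.

**Lemma A.1.** *Let $\varphi_0$ be convex on an open convex set $U$. Suppose that $\nabla\varphi_0:U\to\mathbb R^d$ is a smooth diffeomorphism that pushes $P_0$ to $\gamma$. Let $u_1,\dots,u_J$ be smooth functions with disjoint compact supports in $U$. For $\omega\in\{0,1\}^J$, put*
$$\varphi_\omega=\varphi_0+\sum_k\omega_ku_k,\qquad p_\omega=\gamma(\nabla\varphi_\omega)\det\nabla^2\varphi_\omega .$$
*Suppose that, for all $\omega$ and $k$,*
$$\nabla^2\varphi_\omega\succ0,\qquad\Big|\log\frac{p_\omega}{p_0}\Big|\le\beta\le1,\qquad n\beta^2P_0(\operatorname{supp}u_k)\le10^{-4},\qquad\int|\nabla u_k|^2dP_0\ge\Delta .$$
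*Then each $p_\omega$ is a probability density. Any class that contains all the pairs $(P_\omega,\gamma)$ has $\mathcal M_n\ge J\Delta/(40e)$.*

**Proof.** The map $\nabla\varphi_\omega$ is an injective local diffeomorphism. It agrees with $\nabla\varphi_0$ outside a compact set, so it is proper and hence onto. Thus $p_\omega$ is a probability density and $T_{P_\omega,\gamma}=\nabla\varphi_\omega$.

If $\omega$ and $\omega'$ differ only in bit $k$, then $H^2(P_\omega,P_{\omega'})\le\beta^2P_0(\operatorname{supp}u_k)$. The corresponding laws of the data are within $0.01$ in total variation. Under the uniform prior, any estimate $\hat\omega$ therefore has at least $0.49J$ wrong bits in expectation. It has at least $J/10$ wrong bits with probability at least $0.39/0.9>1/3$.

Given $\widehat T$, let $\hat\omega$ minimize $\|\widehat T-\nabla\varphi_{\hat\omega}\|_{L^2(P_0)}$. By the triangle inequality,
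$$\Delta\cdot\#\{k:\hat\omega_k\ne\omega_k\}\le4\|\widehat T-\nabla\varphi_\omega\|_{L^2(P_0)}^2\le4e\,\mathcal L(\widehat T).\qquad∎$$

**Proof of Theorem 1(b).** Fix a feasible pair $(t,h)$ in (3) with $N=n$. Put $w_i=\max(h,t/\sqrt{\lambda_i})$, so that $w_1=t$. Place $J\ge2^{-d}/\prod_iw_i$ disjoint open boxes with sides $w_i$ and lower corners $z_k$ in $[0,1]^d$.

Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$ and a small constant $\sigma>0$. Define
$$\psi_k(z)=\sigma t^2h^s\,\chi\big((z-z_k)/w\big),$$
where the division is coordinatewise. We apply Lemma A.1 with
$$P_0=N(0,\Lambda^2),\qquad\varphi_0(x)=\tfrac12x^\top\Lambda^{-1}x,\qquad u_k(x)=\psi_k(\Lambda^{-1}x).$$

Let $\psi=\sum_k\omega_k\psi_k$, $\xi=\Lambda^{-1}\nabla\psi$ and $E=\Lambda^{-1/2}\nabla^2\psi\,\Lambda^{-1/2}$. At $x=\Lambda z$ we have $\nabla\varphi_\omega=z+\xi$ and $\nabla^2\varphi_\omega=\Lambda^{-1/2}(I+E)\Lambda^{-1/2}$. Hence
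$$\log\frac{p_\omega}{p_0}=-z\cdot\xi-\tfrac12|\xi|^2+\log\det(I+E). \tag{11}$$

We have $\sqrt{\lambda_i}\,w_i\ge t$, $w_i\ge h$ and $\lambda_i\ge1\geq t$. It follows that the $j$-th derivatives of $\xi$ and $E$ in $z$ are $O(\sigma h^{s-j})$ for $0\le j\le\lceil s\rceil$. For small $\sigma$, we get $I+E\succeq I/2$, and the same derivative bounds hold for (11).

Thus (11) has sup norm $O(\sigma h^s)$ and, by interpolation, $C^s$ norm $O(\sigma)$. Since $s\ge2$ and $M\ge2$, the law $(\Lambda^{-1})_\#P_\omega$ belongs to $\mathcal F(s,M)$ for small $\sigma$. So $(P_\omega,\gamma)\in\mathcal C(\Lambda)$.

Take $\beta=C\sigma h^s$. By feasibility,
$$n\beta^2P_0(\operatorname{supp}u_k)\lesssim\sigma^2nh^{2s}\prod_iw_i\le\sigma^2 ,$$
so the third condition of Lemma A.1 holds for small $\sigma$. The first coordinate of $\nabla u_k$ is $\sigma th^s(\partial_1\chi)((z-z_k)/w)$. We may therefore take $\Delta\asymp\sigma^2t^2h^{2s}\prod_iw_i$.

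The lemma gives $\mathcal M_n\gtrsim t^2h^{2s}$. Now take the supremum over $(t,h)$. ∎

**Remark 2** (No distribution-free rate). Run this construction with $s=0$, $t=1$, $h=1/n$ and $\lambda_2=\dots=\lambda_d=n^2$. The conditions of Lemma A.1 still hold, and they give $\mathcal M_n\ge c$ for every $n$. The sources are linear images of densities within a factor $2$ of $\gamma$.

**Proof of Corollary 1.** The estimator does not depend on $\Lambda$, so it suffices to evaluate (3). Let $\alpha=(2s+d)/(s+1)\in[2,d]$, and take weights $\theta_i\in[0,1]$ with sum $\alpha$.

Use $\max(h,t/\sqrt{\lambda_i})\ge h^{1-\theta_i}(t/\sqrt{\lambda_i})^{\theta_i}$ and $2s+d-\alpha=s\alpha$. Every feasible pair then satisfies $n(th^s)^\alpha\le\prod_i\lambda_i^{\theta_i/2}$. Choose $\theta_1=1$, and choose $\theta_i=0$ for $i>k=\lceil\alpha\rceil$. This gives the upper bound in
$$n^{-2/\alpha}\le r_n(\Lambda)\le\lambda_k^{1-1/\alpha}\,n^{-2/\alpha}. \tag{12}$$
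The lower bound comes from $t=h=n^{-1/(2s+d)}$. This proves (c).

Every feasible pair also satisfies $nth^{2s+d-1}\le1$. Since $t\le1$, it follows that $r_n(\Lambda)\le n^{-2s/(2s+d-1)}$. Together with (12), this is the upper bound in (a).

For the lower bound, let $\lambda_2=\dots=\lambda_d=\kappa$ and $t=\min(1,h\sqrt\kappa)$, and choose $h$ so that $nth^{2s+d-1}=1$. This pair is feasible, and $t^2h^{2s}$ equals one of the two terms in (a). Part (b) follows by taking $\kappa$ large. ∎

**Proof of the lower bound in Theorem 2.** Put $\rho=n^{-2/(d+1)}$ and $L=\log(1/\rho)$. On the open unit ball, let $p_0(x)\propto(1-|x|^2)^{1/L}$. Its Brenier map to $\gamma$ is the smooth radial diffeomorphism
$$\nabla\varphi_0(x)=\tau(|x|)\,\theta,\qquad\theta=x/|x|,$$
where $\tau$ is the increasing map between the two radial laws.

*Step 1: The boundary layer.* Let $f$ and $g$ be the radial densities of $P_0$ and $\gamma$, so that $\tau'=f/g(\tau)$. Suppose that $1-r\in[\rho/2,2\rho]$. Since $\rho^{1/L}=1/e$, we have $f(r)\asymp1$ and $P_0(|x|>r)\asymp\rho$. The Gaussian radial tail at a large $\tau$ is of order $g(\tau)/\tau$. Hence
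$$\tau\asymp\sqrt L,\qquad\tau'\asymp\frac1{\rho\sqrt L}.$$
Differentiating $\tau'=f/g(\tau)$ gives
$$\tau''=\tau'\Big[(\log f)'+\Big(\tau-\frac{d-1}\tau\Big)\tau'\Big].$$
This identity and its derivative show that $\tau''=O(\rho^{-2})$ and $\tau'''=O(\rho^{-3})$.

Put $\Gamma=I/\rho+\theta\theta^\top/\rho^2$. We have $\nabla^2\varphi_0=\tau'\theta\theta^\top+(\tau/r)(I-\theta\theta^\top)$. From this formula and the definition of $p_0$, in the layer
$$\rho^{-1}\nabla^2\varphi_0\succeq cL^{-1/2}\,\Gamma,\qquad-\nabla^2\log p_0\succeq cL^{-1}\,\Gamma. \tag{13}$$

*Step 2: Local coordinates.* For a unit vector $v$, choose orthonormal coordinates with last axis $v$. Consider the cell
$$x=(1-\rho)v+D\zeta,\qquad|\zeta|<1,\qquad D=\tfrac14\operatorname{diag}(\sqrt\rho,\dots,\sqrt\rho,\rho).$$
For small $\rho$, the cell lies in the layer and has $P_0$-mass of order $\rho^{(d+1)/2}=1/n$. A packing of the sphere gives $J\asymp\rho^{-(d-1)/2}$ disjoint cells.

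On a cell, $\theta_d\ge1/2$ and the other coordinates of $\theta$ are $O(\sqrt\rho)$. Hence $D\Gamma D\succeq cI$. The derivatives of $|x|$ in $\zeta$, of orders one to four, are $O(\rho)$.

Put $\Phi(\zeta)=\varphi_0(x)/\rho$. By Step 1 and (13), the following hold in the variable $\zeta$:

- the derivatives of $\Phi$ of orders one to four are $O(\sqrt L)$, and $\nabla^2\Phi\succeq cL^{-1/2}I$;
- consequently, $(\nabla^2\Phi)^{-1}$ has $C^2$ norm $O(L^{5/2})$;
- the map $\tau(|x|)\theta$ has $C^2$ norm $O(\sqrt L)$;
- the Hessian of $-\log p_0$ is at least $cL^{-1}I$.

*Step 3: Perturbation.* Fix a nonzero smooth $\chi$ with compact support in the open unit ball. On cell $k$, let $u_k=\sigma\rho\,\chi(\zeta)$ with $\sigma=L^{-4}$. Then $\xi=\nabla_xu_k=\sigma\rho D^{-1}\nabla\chi$ has $C^2$ norm $O(\sigma)$ in $\zeta$, and $\xi_d=4\sigma\,\partial_d\chi$.

For large $n$, we have $\nabla^2\Phi+\sigma\nabla^2\chi\succ0$. On a perturbed cell,
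$$\log\frac{p_\omega}{p_0}=-\tau\,\theta\cdot\xi-\tfrac12|\xi|^2+\log\det\big(I+\sigma(\nabla^2\Phi)^{-1}\nabla^2\chi\big).$$
This function has $C^2$ norm $O(\sigma L^{5/2})=O(L^{-3/2})$ in $\zeta$, which is $o(L^{-1})$. Hence every $p_\omega$ is log-concave for large $n$. It is within a constant factor of the radial density $p_0$, so its covariance has bounded condition number.

Lemma A.1 applies with $\beta=O(L^{-3/2})$ and $\Delta\asymp\sigma^2\rho^{(d+1)/2}$. It gives $\mathcal M_n\gtrsim\sigma^2\rho\asymp n^{-2/(d+1)}\log^{-8}n$. ∎

## Appendix B: Known Results Used in the Proofs

**(B1) Change of variables** [13], [19, §5.5]. If $\nabla\varphi$ is the Brenier map between densities $p$ and $q$, then $p=q(\nabla\varphi)\det\nabla^2\varphi$ holds $P$-almost everywhere, with the Alexandrov Hessian. For any convex $\psi$ and Borel $F\ge0$,
$$\int F(\nabla\psi)\det\nabla^2\psi\,dx\le\int F\,dy,$$
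where the left integral is over the interior of the domain of $\psi$. This follows from the area formula, because $\nabla\psi$ is injective on the set where its Hessian exists and is nonsingular.

**(B2) Anisotropic form of Caffarelli's contraction theorem** [20]. Suppose that $\nabla^2V\preceq MG$ and $\nabla^2W\succeq G/M$ on $\mathbb R^d$, for a fixed matrix $G\succ0$. Then the Brenier map from $e^{-V}$ to $e^{-W}$ is $M$-Lipschitz.

**(B3) Wasserstein stability** [6, Theorem 3]. Suppose that the potential of $T_{P,Q}$ is $M^{-1}$-strongly convex and has an $M$-Lipschitz gradient. For densities with finite second moments,
$$\|T_{P',Q'}-T_{P,Q}\|_{L^2(P')}\le M\big(W_2(P,P')+W_2(Q,Q')\big).$$

**(B4) Comparison with a dual Sobolev norm** [21]. For positive measures $\mu,\mu'$ of equal mass,
$$W_\Lambda(\mu,\mu')\le2\sup\Big\{\int u\,d(\mu'-\mu):\ u\in C^1,\ \int\sum_i\lambda_i^{-1}(\partial_iu)^2\,d\mu\le1\Big\}.$$
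This is the Euclidean statement in the coordinates $\Lambda^{1/2}z$.

**(B5) Log-concave laws** [22]. A log-concave density on the line with standard deviation $\sigma$ is at most $1/\sigma$. A log-concave $Q$ on $\mathbb R^d$ satisfies $Q(|y-m_Q|_Q>R\sqrt d)\le e^{1-R}$. Consequently, if $0\le\nu\le Q$ has mass at most $\varepsilon\le1$, then
$$\int|y-m_Q|_Q^2\,d\nu\le d\int_0^\varepsilon\log^2(e/u)\,du\le5d\,\varepsilon\log^2(e/\varepsilon).$$
Under [A1], the Brascamp–Lieb and Cramér–Rao inequalities give $M^{-1}I\preceq\Sigma\preceq MI$.

**(B6) Relative deviations** [23, Theorem 5.1]. The family $\mathcal A$ has finite VC dimension. Hence there is $C_d\ge1$ such that, for any $P$ and $n\ge3$, with probability at least $1-1/n$,
$$\sup_{B\in\mathcal A}\big|\sqrt{P_n(B)}-\sqrt{P(B)}\big|\le C_d\sqrt{\log n/n}.$$

**(B7) Log-concave maximum likelihood** ([24] for $d=2,3$; [25] for $d\ge4$). Uniformly over log-concave $P$, the log-concave maximum likelihood estimator satisfies $\mathbb E\,H^2(P,\widehat P)\le Cn^{-2/(d+1)}\log^Cn$, where $C$ depends only on $d$.
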